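# Sharp Rates and Oracle Thresholds for Nonparametric Regression with Mean Shift Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of nonparametric regression when at most $s$ of the $n$ responses carry arbitrary mean shifts. The errors are Gaussian, the design is regular, and the regression function lies in a known Sobolev ball. For a univariate function with square integrable second derivative, the minimax squared $L_2$ risk has order
$$n^{-4/5}+\Big(\frac{s^2}{n^2\log n}\Big)^{4/5}+\Big(\frac sn\Big)^4,\qquad 0\le s\le n.$$
The outlier-free rate is therefore attainable exactly when $s=O(\sqrt{n\log n})$. For an equispaced design, the outlier-free minimax constant is attainable exactly when $s=o(\sqrt{n\log n})$. When the outliers occupy random positions, the threshold for the rate moves to $n^{3/5}$. One estimator attains the optimal rates in both settings, in $O(n\log n)$ operations and without knowledge of $s$. The rates are proved in every fixed dimension $d$, for balls of $W^{\beta,p}$ with $\beta$ an integer, $p\ge2$ and $\beta>d/p$.

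## 1 Introduction

An outlier can be modelled by giving its observation a separate intercept, as She and Owen (2011) did for linear regression. The nonparametric version is
$$y_i=f(x_i)+\gamma_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where at most $s$ of the shifts $\gamma_i$ are nonzero. Kong, Bondell and Shen (2018) fitted (1) by a smoothing spline with a LASSO penalty on $\gamma$. Their main theorem concerns Gaussian errors, a twice differentiable $f$, and $s=o(n^{3/5}/\log n)$. It states that $f$ is estimated at the oracle rate $n^{-2/5}$, and that the shifts are estimated with average squared error $O(s\log n/n)$. It does not treat larger $s$ or say where the oracle property ends.

Related nonparametric work allows responses to be overwritten. Under Huber contamination at level $\rho$, Du et al. (2018) obtained the clean squared rate plus $\rho^2$. For adversarial positions and Lipschitz functions, Zhao and Wan (2023) found the rate up to logarithms. For the second order Sobolev class and bounded corruptions, Moradi, Akbarinodehi and Maddah-Ali (2025) proved the upper bound $n^{-4/5}+(s/n)^{4/3}$, which is the oracle rate for $s\le n^{2/5}$. Their lower bound does not match it. Li and Neykov (2026) treated general classes when the covariates may also be replaced.

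Model (1) has more structure than these models, because an outlier still carries its noise. For a constant $f$, Cai and Jin (2010) exploited this through characteristic functions. Kotekal and Gao (2024) then found the sharp rate, which improves on the Huber rate by a logarithm; they credit part of this result independently to Carpentier and Verzelen. Diakonikolas, Iakovidis, Kane and Liu (2026) considered other error laws. A logarithmic gain in linear regression, arising instead from the tails of the covariates, appears in Diakonikolas, Gao, Kane, Pensia and Xie (2026).

In this paper we find the minimax rate in (1) for every $s$, under Gaussian errors and a regular design. To our knowledge, this is the first sharp result for the nonparametric mean shift model. The new difficulty is that outliers can cluster, and the least favorable cluster grows with $s$. Just beyond the oracle threshold, our rate is smaller than any rate achievable when responses can be overwritten.

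The results also show that the theorem of Kong et al. needs a condition on the positions of the outliers. For arbitrary positions, no estimator satisfies its conclusion for $f$ over the stated range of $s$. For random positions, the oracle rate holds on the larger range $s=O(n^{3/5})$. This range is sharp when the shift sizes may depend on the covariates.

Section 2 constructs the estimator. Section 3 treats arbitrary positions and Section 4 random positions. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2 Methodology

Let $x_i\in[0,1]^d$. Fix an integer $\beta\ge1$ and $p\in[2,\infty]$ such that $\alpha=\beta-d/p>0$. Let $\mathcal F$ be the set of continuous $f\in W^{\beta,p}([0,1]^d)$ with
$$\Big\|\Big(f^2+\sum_{|\nu|=\beta}(\partial^\nu f)^2\Big)^{1/2}\Big\|_p\le L .$$
Let $\Gamma(s)$ be the set of vectors with at most $s$ nonzero entries. The cubes of level $l$ form the dyadic partition of $[0,1]^d$ with side $2^{-l}$, and $|I|$ denotes volume. We use three conditions.

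**(A1)** The errors are i.i.d., with a real characteristic function satisfying $\varphi(t)\ge e^{-t^2/2}$.

**(A2)** $f\in\mathcal F$.

**(A3)** Every dyadic cube with $|I|\ge(\log n)^2/n$ contains between $n|I|/A$ and $An|I|$ design points.

By Jensen's inequality, (A1) covers every centered Gaussian scale mixture with variance at most one. The error law need not be known. By Chernoff's bound, an i.i.d. design with density bounded above and below satisfies (A3) with probability $1-o(n^{-1})$. Throughout, $c$ and $C$ are positive constants depending only on $(d,\beta,p,L,A)$, and $n$ exceeds such a constant.

"Polynomial" will mean a polynomial of degree less than $\beta$, except in Lemma 3. Let $\Pi_l$ be the $L_2$ projection onto piecewise polynomials of level $l$, and put $b_I=\sup_I|f-\Pi_lf|$ for a cube of that level. The Bramble–Hilbert lemma (Brenner and Scott, 2008, Section 4.3) bounds $b_I$ by $C2^{-l\alpha}$ times the $W^{\beta,p}(I)$ seminorm of $f$. With Sobolev embedding and Hölder's inequality, this gives a constant $B\ge1$ such that
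$$\|f\|_\infty,\ \|\Pi_lf\|_\infty\le B,\qquad b_I\le B2^{-l\alpha},\qquad \sum_I|I|b_I^2\le C2^{-2l\beta}.\tag{2}$$

Choose $h=2^{-J}$ with $h\le n^{-1/(2\beta+d)}<2h$. For a cube $I$ containing $m=m_I$ design points, let $\operatorname{avg}$ denote the average over these points. Set $\|v\|_{n,I}^2=\operatorname{avg}v_i^2$ and $\|Q\|_I^2=|I|^{-1}\int_IQ^2$. There is a constant $\Lambda\ge1$ such that every polynomial satisfies
$$\sup_I|Q|\le\Lambda\|Q\|_I,\qquad \sup_I|Q|\le\Lambda\|Q\|_{n,I}.\tag{3}$$
The first inequality holds at all levels by scaling. The second holds at level $J$, and at any fixed number of levels beyond it for large $n$. To see this, split $I$ into a fixed number of dyadic subcubes on which $Q$ oscillates by at most $\sup_I|Q|/2$. Then apply (A3) to the subcube where $|Q|$ is largest.

**Step 1: local fits at increasing frequencies.** On each cube of level $J$, set
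$$u_t=B2^{-t},\qquad \omega_t=\min\Big\{\frac1{16\Lambda u_t},\ \sqrt{\tfrac12\log(e+mu_t^2)}\Big\}.$$
Let $T$ be the first $t$ with $u_t\le m^{-1/2}$, and start from $P_0=0$. For $t<T$, compute the residuals $\hat\epsilon_i=y_i-P_t(x_i)$ and $c_t=\operatorname{avg}\cos(\omega_t\hat\epsilon_i)$. Form
$$P_t+\frac{\operatorname{LS}\{\sin(\omega_t\hat\epsilon)\}}{\omega_tc_t},\tag{4}$$
where $\operatorname{LS}$ is the least squares polynomial fit on $I$. Let $P_{t+1}$ be the projection of (4) onto the $\|\cdot\|_{n,I}$ ball with center $P_t$ and radius $u_t$. If $c_t\le0$, put $P_{t+1}=P_t$. The polynomials $P_T$ together define a piecewise polynomial $\bar f$.

The sine score goes back to Andrews (1974). At frequency $\omega$, an outlier has influence of order $1/\omega$, while the noise is amplified by $1/\varphi(\omega)$. This is the trade-off used by Kotekal and Gao (2024). The shrinking radii select the frequency automatically in each cube.

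**Step 2: correction from coarse to fine scales.** Put
$$U_l=B2^{-l(\alpha+d/2)},\qquad a_l=(\Lambda+2)B2^{-l\alpha},\qquad F_0=0.$$
For $l=0,\dots,J-1$, perform two projections.

1. On each cube $I$ of level $J$, project $\bar f$ onto the $\|\cdot\|_I$ ball with center $\Pi_lF_l$ and radius $a_l$. Call the resulting function $H_l$.
2. Project $H_l$ onto the $L_2$ ball with center $F_l$ and radius $U_l$, obtaining $F_{l+1}$.

The estimator $\hat f$ is $F_J$ truncated to $[-B,B]$. Robust fitting in bins was used by Brown, Cai and Zhou (2008) and Du et al. (2018). Using smoothness to repair a local fit is an idea of Zhao and Wan (2023).

Each projection above just rescales a vector. The two steps therefore take $O(n\log n)$ operations, and neither uses $s$.

**Step 3: the shifts.** We apply SLOPE (Bogdan et al., 2015) to $z_i=y_i-\hat f(x_i)$:
$$\hat\gamma=\arg\min_v\ \tfrac12\|z-v\|^2+\sum_j(2B+t_j)|v|_{(j)},\qquad t_j=\sqrt{2\log(e^2n/j)}.$$
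Here $\|\cdot\|$ is the Euclidean norm and $|v|_{(1)}\ge\dots\ge|v|_{(n)}$.

## 3 Asymptotic Theories

For $N(0,1)$ errors, define the minimax risk
$$R_n(s)=\inf_{\tilde f}\ \sup_{f\in\mathcal F,\ \gamma\in\Gamma(s)}E\|\tilde f-f\|_2^2 .$$
We also write
$$r=n^{-\beta/(2\beta+d)},\qquad q=\frac{2\alpha+d}{\alpha+d},\qquad \eta=\frac{s}{n\sqrt{\log n}},\qquad s^*=n\sqrt{\log n}\;r^{2/q}.$$

**Theorem 1.** *Assume (A1)–(A3). For all $0\le s\le n$ and $\gamma\in\Gamma(s)$,*
$$E\|\hat f-f\|_2^2\le C\Psi_n(s),\qquad \Psi_n(s)=r^2+\eta^q+(s/n)^{(2\alpha+d)/d}.$$
*Moreover, $R_n(s)\ge c\Psi_n(s)$. In particular, $R_n(s)=O(r^2)$ if and only if $s=O(s^*)$.*

The second term comes from a bump concealed by a minority of the observations under it. The third comes from a region in which every observation is shifted. For $p=2$, we have $s^*=\sqrt{n\log n}$ whatever the smoothness and dimension. For $d=1$ and $\beta=2$, the results are as follows.

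| Class | Order of $R_n(s)$ | $s^*$ |
|---|---|---|
| $p=2$ | $n^{-4/5}+\eta^{8/5}+(s/n)^4$ | $n^{1/2}\sqrt{\log n}$ |
| $p=\infty$ | $n^{-4/5}+\eta^{5/3}+(s/n)^5$ | $n^{13/25}\sqrt{\log n}$ |

The next theorem considers the oracle property at the level of exact constants.

**Theorem 2.** *Assume (A3), and let $s=s_n\le n$.*

*(i) If $\limsup s/s^*>0$, then $\limsup R_n(s)/R_n(0)>1$.*

*(ii) If $d=1$, $p=2$, $x_i=i/n$ and $s=o(\sqrt{n\log n})$, then $R_n(s)/R_n(0)\to1$.*

Both thresholds in the table are smaller than $n^{3/5}/\log n$. The failure in between is not caused by asking for uniformity over a ball.

**Proposition 1.** *Let $d=1$, let the errors be $N(0,1)$, and assume (A3). For every sequence of estimators $\tilde f_n$, there are a fixed $f\in C^2[0,1]$ and vectors $\gamma^{(n)}\in\Gamma(n^{4/7})$ such that*
$$\limsup_n P\big(\|\tilde f_n-f\|_2\ge n^{-3/8}\big)\ge\tfrac12 .$$

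Since $4/7<3/5$ and $3/8<2/5$, Theorem 1 of Kong et al. (2018) cannot hold for arbitrary outlier positions.

**Theorem 3.** *Assume (A2), (A3) and $N(0,1)$ errors. For $1\le s\le n$ and $\gamma\in\Gamma(s)$,*
$$\big(E\|\hat\gamma-\gamma\|^2\big)^{1/2}\le\sqrt{2s\log(n/s)}+C\sqrt s .$$

When $s=o(n)$, the minimax risk for $\gamma$ with $f$ known is $(2+o(1))s\log(n/s)$ (Donoho et al., 1992; Johnstone, 2019, Chapter 8). Thus $\hat\gamma$ attains the oracle constant on this whole range. Theorem 3 is a simple variant of the SLOPE result of Su and Candès (2016), and it uses only the boundedness of $\hat f-f$.

## 4 Extension

Call $\gamma$ *scattered at level $\rho$* if it is independent of the errors and its support lies in a random set $S$ with
$$P(i\in S)=\rho,\qquad P(i,j\in S)\le\rho^2\quad(i\ne j).$$
The sizes of the shifts may depend on $S$, on $f$ and on the design. Independent inclusion and uniformly random subsets both qualify. So does a fixed $\gamma$ under an i.i.d. design, after conditioning on the sorted covariates. Put $\kappa=1/(1024\Lambda^2)$.

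**Theorem 4.** *Assume (A1)–(A3). If $\gamma$ is scattered at level $\rho\le\kappa/2$, then*
$$E\|\hat f-f\|_2^2\le C\Big\{r^2+\frac{\rho^2}{\log(e+\rho/r)}\Big\}.$$
*For $N(0,1)$ errors, the minimax risk over $\mathcal F$ and all such $\gamma$ has this order.*

The oracle rate is therefore attainable exactly when $\rho=O(r)$. For $d=1$ and $\beta=2$, this means $n\rho=O(n^{3/5})$. When $\rho/r\to\infty$, the rate is faster than the Huber contamination rate $r^2+\rho^2$.

## 5 Discussion

The logarithm in Theorem 1 is specific to mean shifts. Suppose instead that $s$ responses can be overwritten after they are seen. By maximal coupling and Markov's inequality, the data from $0$ can be changed into the data from $\psi$, with probability at least $1/2$, whenever $\sum_i|\psi(x_i)|\le s/2$. This is the total variation argument of Chen, Gao and Ren (2016). The bumps of Section 6.3 then force a risk of at least $c(s/n)^q$ whenever this quantity exceeds $r^2$. Where the middle term of $\Psi_n$ dominates, $\hat f$ improves on that bound by the factor $(\log n)^{q/2}$.

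Our estimator requires $(\beta,p,L,A)$. Its constants were chosen for the proofs, and we have not studied it numerically. We prove Theorem 2(ii) only in the stated univariate setting, and it uses a modified estimator. The exact constant for $s$ of order $s^*$ or larger is not determined here.

## 6 Proofs

We repeatedly use the fact that projection onto a ball in a Hilbert space is nonexpansive. In particular, it does not increase the distance to any point of the ball.

### 6.1 The two steps

For a cube $I$ of level $J$, let $k=k_I$ be its number of outliers. Call $I$ *good* if $k\le\kappa m$, and put
$$g_I=\frac{k/m}{\sqrt{\log(e+k^2/m)}} .$$
By (A3), $m\asymp r^{-2}$.

**Lemma 1.** *There are random variables $\xi_I\ge0$ with $E\xi_I^3\le Cm^{-3/2}$ such that, on good cubes,*
$$\|\bar f-\Pi_Jf\|_{n,I}\le C(\xi_I+b_I+g_I).$$
*On every cube, the left side is at most $3B$.*

*Proof.* Write $P^*$ for $\Pi_Jf$ on $I$. The last assertion follows from $\|P^*\|_{n,I}\le B$ and $\sum_tu_t\le2B$.

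Fix $t<T$ and abbreviate $u=u_t$, $\omega=\omega_t$ and $\varphi=\varphi(\omega)$. Define
$$\zeta_i=(f-P^*)(x_i)+\gamma_i,\qquad Z_i=e^{\mathrm i\omega\zeta_i}(e^{\mathrm i\omega\epsilon_i}-\varphi)/\varphi .$$
The $Z_i$ are independent, centered and bounded by $2/\varphi$. Let
$$W_t=\sup\big|\operatorname{avg}V(x_i)e^{\mathrm i\omega Q(x_i)}Z_i\big|,$$
where the supremum is over real polynomials with $\|V\|_{n,I}\le1$ and $\|Q\|_{n,I}\le u$.

*The noise.* Let $e_1,\dots,e_N$ be an orthonormal polynomial basis for $\|\cdot\|_{n,I}$. By (3), $|e_a|\le\Lambda$ on $I$. Expanding the exponential gives
$$W_t\le\sum_{j\ge0}\frac{(\omega u)^j}{j!}\sum_{a_0,\dots,a_j}\big|\operatorname{avg}(e_{a_0}\cdots e_{a_j})(x_i)Z_i\big|.$$
By Hoeffding's inequality, each average has $L_8$ norm at most $C\Lambda^{j+1}/(\varphi\sqrt m)$. Put $v_t=u_t\sqrt m>1$. Since $\omega u\le1$ and $1/\varphi\le(e+v_t^2)^{1/4}$, we obtain $\|W_t\|_{L_8}\le C\sqrt{v_t/m}$. Also $\omega\ge c$, so
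$$P(W_t>\omega u/32)\le Cv_t^{-4}.$$
Let $\xi_I$ be the maximum of $m^{-1/2}$ and of those $u_t$, $t<T$, for which this event occurs. Then
$$E\xi_I^3\le m^{-3/2}\Big(1+C\sum_{t<T}v_t^{-1}\Big)\le Cm^{-3/2}.$$

*One iteration.* Let $I$ be good and set $u_*=\max(\xi_I,32\Lambda b_I,128\Lambda g_I)$. Suppose that $u>u_*$ and that $Q=P^*-P_t$ satisfies $\|Q\|_{n,I}\le u$. We have
$$e^{\mathrm i\omega\hat\epsilon_i}/\varphi=e^{\mathrm i\omega(Q(x_i)+\zeta_i)}+e^{\mathrm i\omega Q(x_i)}Z_i .$$
Hence, for $\|V\|_{n,I}\le1$,
$$\Big|\operatorname{avg}V(x_i)\Big\{\frac{e^{\mathrm i\omega\hat\epsilon_i}}\varphi-1-\mathrm i\omega Q(x_i)\Big\}\Big|\le\Lambda\omega b_I+\frac{2\Lambda k}m+\frac{\Lambda\omega^2u^2}2+W_t.\tag{5}$$

Each term on the right is at most $\omega u/32$. For the first, third and fourth terms, this follows from the definitions of $u_*$ and $\omega$. For the second we need $\omega u\ge64\Lambda k/m$, and we check both entries of the minimum defining $\omega$. Goodness gives $1/(16\Lambda)\ge64\Lambda k/m$. The inequality $e+x/\log(e+x)\ge\sqrt{e+x}$, at $x=k^2/m$, gives
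$$u\sqrt{\tfrac12\log(e+mu^2)}\ge128\Lambda g_I\sqrt{\tfrac12\log(e+mg_I^2)}\ge64\Lambda k/m .$$

The real part of (5) with $V=1$ now yields $|c_t/\varphi-1|\le1/8$. The imaginary part, maximized over $V$, yields
$$\big\|\operatorname{LS}\{\sin(\omega\hat\epsilon)\}/(\omega\varphi)-Q\big\|_{n,I}\le u/8 .$$
Thus (4) is within $(u/8+u/8)/(7/8)<u/2$ of $P^*$. The ball used in the update contains $P^*$, so $\|P_{t+1}-P^*\|_{n,I}\le u_{t+1}$.

*Conclusion.* Let $t_*\le T$ be the first $t$ with $u_t\le u_*$. Induction gives $\|P_{t_*}-P^*\|_{n,I}\le u_{t_*}$. The remaining steps have total length at most $2u_{t_*}$, so the final error is at most $3u_*$. ∎

**Lemma 2.** *Suppose that $\|\bar f-\Pi_Jf\|_I\le X_I+Y_I$, with $X_I,Y_I\ge0$, on all cubes of level $J$ outside a family of total volume $\mu$. Put $X=\sum|I|X_I^2$ and $Y=\sum|I|Y_I$. Then*
$$\|\hat f-f\|_2^2\le C\big(r^2+X+Y^q+\mu^{(2\alpha+d)/d}\big).$$

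*Proof.* Write $f_J=\Pi_Jf$, and suppose that $\|F_l-f_J\|_2\le U_l$. This holds for $l=0$. Since $\Pi_lf_J=\Pi_lf$, (2) and (3) give
$$\|\Pi_lF_l-f_J\|_\infty\le\Lambda2^{ld/2}U_l+B2^{-l\alpha}+B2^{-J\alpha}\le a_l .$$
All the balls used at stage $l$ therefore contain $f_J$. It follows that
$$\|F_{l+1}-f_J\|_2^2\le\sum_I|I|\min(\|\bar f-f_J\|_I,2a_l)^2\le2X+4a_lY+4a_l^2\mu .$$
The right side is at most $U_{l+1}^2$ whenever $2^{-l}>w_*$, where
$$w_*=C\max\big(h,\ X^{1/(2\alpha+d)},\ Y^{1/(\alpha+d)},\ \mu^{1/d}\big)$$
and $C$ is large enough. The induction thus continues to the first $l_*$ with $2^{-l_*}\le w_*$, and $l_*\le J$.

The later steps have total length at most $\sum_{l\ge l_*}U_l$. Hence $\|F_J-f_J\|_2^2\le Cw_*^{2\alpha+d}$. Finally, $h^{2\alpha+d}\le h^{2\beta}\le r^2$ because $p\ge2$, and $\|f_J-f\|_2^2\le Cr^2$ by (2). Truncation cannot increase the error. ∎

### 6.2 Upper bounds

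**Theorem 1.** Condition (A3) gives $\sum_I|I|k_I/m_I\le As/n$. The cubes that are not good therefore have total volume $\mu\le As/(\kappa n)$.

Put $\vartheta=(2\alpha+d/2)/(2\alpha+d)<1$. Call a cube *heavy* if $k_I>r^\vartheta m_I$, and *light* otherwise. On a heavy cube, $k_I^2/m_I\ge cr^{2\vartheta-2}$, which is a positive power of $n$. Hence
$$\sum_{\rm heavy}|I|g_I\le C\eta.\tag{6}$$
For the light cubes, apply Young's inequality with $q$ and its conjugate $q'=(2\alpha+d)/\alpha$. Since $\vartheta q'>2$,
$$\sum_{\rm light}|I|g_I^2\le Ar^\vartheta\sqrt{\log n}\,\eta\le C\big\{\eta^q+(r^\vartheta\sqrt{\log n})^{q'}\big\}\le C(\eta^q+r^2).$$
By Lemma 1 and (3), Lemma 2 applies with
$$X_I=C(\xi_I+b_I+g_I1_{\rm light}),\qquad Y_I=Cg_I1_{\rm heavy}.$$
Here $EX\le C(r^2+\eta^q)$ and $Y\le C\eta$, which proves the upper bound.

**Theorem 4.** Condition on $\gamma$, and apply Lemma 2 with $Y=\mu=0$. Take $X_I=C(\xi_I+b_I+g_I)$ on good cubes and $X_I=3\Lambda B$ on the others.

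The number of indices of $S$ in $I$ has mean $\rho m$ and variance at most $\rho m$. Chebyshev's inequality gives $P(I\text{ is not good})\le C/m$. Also $Ek^2/m\le x_0:=1+\rho^2m$.

The function $\chi(x)=x/\log(e+x)$ increases, while $\chi(x)/x$ decreases. Therefore $\chi(x)\le\chi(x_0)(1+x/x_0)$ for all $x\ge0$, and
$$Eg_I^2=\frac{E\chi(k^2/m)}m\le\frac2m+\frac{2\rho^2}{\log(e+\rho^2m)} .$$
The upper bound follows from $m\asymp r^{-2}$.

**Theorem 3.** Write $z=\gamma+\tilde\epsilon$, so that $|\tilde\epsilon_i|\le|\epsilon_i|+2B$. Put $\lambda_j=2B+t_j$, and let $k\le s$ be the size of the support of $\gamma$.

Define a vector $\nu$ as follows. On the support, use the values $\lambda_1,\dots,\lambda_k$, ordered by $|\gamma_i|$ and with the signs of $\gamma_i$. Off the support, truncate $\tilde\epsilon_i$ at $\pm\lambda_{k+j}$, where $j$ is the rank of $|\epsilon_i|$ among those coordinates. By the rearrangement inequality, $\nu$ is a subgradient of the penalty at $\gamma$. The proximal map sends $\gamma+\nu$ to $\gamma$ and is nonexpansive, so $\|\hat\gamma-\gamma\|\le\|\tilde\epsilon-\nu\|$.

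Since $\sum_{j\le s}t_j^2\le2s\log(e^3n/s)$, the support contributes root mean square at most $\sqrt{2s\log(n/s)}+C\sqrt s$. Off the support, the coordinate of rank $j$ is at most
$$(|\epsilon|_{(j)}-t_j)_++t_j-t_{k+j}.$$
We have $t_j-t_{k+j}\le\frac12\log(1+k/j)$, and the squares of these numbers sum to at most $Ck$. For $x\ge0$, a union bound gives
$$P(|\epsilon|_{(j)}>t_j+x)\le(en/j)^je^{-j(t_j^2+x^2)/2}=e^{-j-jx^2/2}.$$
Thus $\sum_jE(|\epsilon|_{(j)}-t_j)_+^2\le C$, which completes the proof. ∎

### 6.3 Lower bounds

The errors are now $N(0,1)$, with density $\phi$. We use moment matching, as in Cai and Low (2011) and, for mean shifts, Carpentier et al. (2021).

**Lemma 3.** *Let $D\ge1$ be an integer and $|\theta|\le1/8$. There are laws $G_0,G_1$ on $\mathbb R$, each with mass at most $4|\theta|\sqrt D$ away from zero, such that*
$$\chi^2\big(\delta_\theta*G_1*\phi\ \big\|\ G_0*\phi\big)\le36\theta^22^{-D}.$$

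*Proof.* Put $M=\sqrt D/4$, so that $|\theta|\le M/2$. For a polynomial $Q$ of degree at most $D$, Bernstein's inequality states that
$$|Q'(x)|\le D(M^2-x^2)^{-1/2}\max_{[-M,M]}|Q|.$$
The functional $Q\mapsto Q(\theta)-Q(0)$ thus has norm at most $2|\theta|D/M$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[-M,M]$ with at most this total variation. Since $\nu$ annihilates constants, its positive and negative parts have a common mass $z\le4|\theta|\sqrt D$. Define
$$G_0=\frac{\delta_0+\nu_+}{1+z},\qquad \delta_\theta*G_1=\frac{\delta_\theta+\nu_-}{1+z}.$$

The moments $\mu_j$ of $\delta_\theta-\delta_0-\nu$ vanish for $j\le D$. For larger $j$, they satisfy $|\mu_j|\le3|\theta|DM^{j-1}$. Since $G_0*\phi\ge\phi/(1+z)$, expansion in Hermite polynomials bounds the divergence by $\sum_{j>D}\mu_j^2/j!$. For $j>D$, we have $M^{2j}/j!\le(e/16)^j\le5^{-j}$. The sum is therefore at most $36\theta^2D5^{-D}\le36\theta^22^{-D}$. ∎

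**Lemma 4.** *Suppose that $\|\psi\|_\infty\le1/8$ and $\sum_i|\psi(x_i)|\le s/(60\sqrt{\log n})$. There are priors $\mathbf G_0,\mathbf G_1$ on $\gamma$, each giving $\Gamma(s)$ mass at least $1-2^{-s}$, with the following property. For every $f$, the laws of $y$ under $(f,\mathbf G_0)$ and $(f+\psi,\mathbf G_1)$ are within $1/n$ in total variation.*

*Proof.* Apply Lemma 3 independently to each coordinate, with $\theta=\psi(x_i)$ and $D=\lceil3\log_2n\rceil\le6\log n$. The total Kullback–Leibler divergence is at most $n^{-2}$, so Pinsker's inequality gives the total variation bound. The expected number of outliers is at most $s/6$. By Chernoff's bound, their number exceeds $s$ with probability at most $(e/6)^s\le2^{-s}$. ∎

Fix a nonzero smooth function with values in $[0,1/8]$ and support inside the open unit cube. Let $\psi_I$ be its rescaled copy on a dyadic cube $I$ of side $w$. For a sufficiently small $c_0\le1/(60A)$,
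$$c_0w^\alpha\psi_I\in\mathcal F,\qquad f_\sigma:=c_0w^\beta\sum_I\sigma_I\psi_I\in\mathcal F\quad(\sigma_I\in\{0,1\}).$$
In the proofs of Theorems 1, 2(i) and 4, $w$ is at least a fixed multiple of $h$, so (A3) applies.

**The term $r^2$, and Theorem 4.** Suppose that changing one $\sigma_I$ gives Kullback–Leibler divergence at most one. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the risk below by $cw^{2\beta}$. Taking $w=h$ and $\gamma=0$ gives the bound $cr^2$ in Theorems 1 and 4.

For $\rho\ge r$, put $D=\lceil(2+d/\beta)\log_2(e+\rho/r)\rceil$. Take the largest dyadic $w$ with $w^\beta\le\rho/\sqrt D$. For $x_i\in I$, draw $\gamma_i$ independently from the law $G_{\sigma_I}$ of Lemma 3, with $\theta=c_0w^\beta\psi_I(x_i)$. Each shift is nonzero with probability at most $\rho$. Enlarging the support independently shows that $\gamma$ is scattered at level $\rho$. The divergence between neighbors is at most
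$$36Ac_0^2nw^{2\beta+d}2^{-D}\le36Ac_0^2(\rho/r)^{2+d/\beta}2^{-D}\le1 .$$
The risk is thus at least $c\rho^2/D$, which completes Theorem 4.

**The last term of $\Psi_n$.** We may assume that this term exceeds $r^2$. Take the largest dyadic $w$ with $Anw^d\le s$, and put $\psi=c_0w^\alpha\psi_I$. The parameters $(0,0)$ and $(\psi,(-\psi(x_i))_i)$ are both admissible and give the same law of $y$. Hence
$$R_n(s)\ge\|\psi\|_2^2/4\ge c(s/n)^{(2\alpha+d)/d}.$$

**The term $\eta^q$, and Theorem 2(i).** Fix $\delta\in(0,1)$ and $c'>0$. We claim that, for large $n$ and $c's^*\le s\le n$,
$$R_n(s)\ge(1-\delta)^2R_n(0)+c\,\delta^{2-q}\eta^q-C/n,\tag{7}$$
where $c$ and $C$ do not depend on $\delta$ or $c'$.

Take the largest dyadic $w$ with $\delta w^{\alpha+d}\le\eta$, and put $\psi=\delta c_0w^\alpha\psi_I$. This function lies in $\delta\mathcal F$, satisfies the conditions of Lemma 4, and has $\|\psi\|_2^2\ge c\delta^{2-q}\eta^q$. Also $2^{-s}\le1/n$.

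Let $\tilde f$ have maximal risk $R$. We may assume that it takes values in $[-B,B]$. For $f\in(1-\delta)\mathcal F$, both $f$ and $f+\psi$ lie in $\mathcal F$. Write $E_0$ for expectation under $(f,\mathbf G_0)$. The parallelogram identity and Lemma 4 give
$$E_0\|\tilde f-\tfrac\psi2-f\|_2^2+\tfrac14\|\psi\|_2^2=\tfrac12E_0\|\tilde f-f\|_2^2+\tfrac12E_0\|\tilde f-f-\psi\|_2^2\le R+C/n .$$

Shifts with law $\mathbf G_0$ can be simulated and added to clean data. The supremum over $f$ of the first term is therefore at least the clean minimax risk over $(1-\delta)\mathcal F$. That risk is at least $(1-\delta)^2R_n(0)$. Indeed, multiplying clean data by $1-\delta$ and adding Gaussian noise produces clean data for $(1-\delta)f$. This proves (7).

Taking $\delta=1/2$ and $c'=1$ completes Theorem 1, because $\eta^q\le r^2$ when $s\le s^*$. For Theorem 2(i), pass to a subsequence on which $s\ge c's^*$. There $\eta^q$ is at least a fixed multiple of $R_n(0)\asymp r^2$. Since $2-q<1$, the gain of order $\delta^{2-q}$ in (7) exceeds the loss of order $\delta$ when $\delta$ is small. ∎

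**Proposition 1.** We use a random superposition of bumps, as in Antos, Györfi and Kohler (2000). Let
$$I_l=[2^{-l},2^{1-l}),\qquad \psi_l=l^{-1}4^{-l}\psi_{I_l},\qquad n_l=2^{7l},\qquad s_l=n_l^{4/7}.$$
For every binary sequence $\sigma$, the function $f_\sigma=\sum_{l\ge1}\sigma_l\psi_l$ belongs to $C^2[0,1]$. At sample size $n_l$, we have $\sum_i|\psi_l(x_i)|\le As_l/l$, so Lemma 4 applies for large $l$.

Let $\pi_l(\sigma)$ be the probability that $\|\tilde f_{n_l}-f_\sigma\|_2\ge\|\psi_l\|_2/2$ under $(f_\sigma,\mathbf G_{\sigma_l})$. For two sequences differing only at $l$, these probabilities sum to at least $1-1/n_l$. Thus $E\pi_l(\sigma)\ge1/2-o(1)$ for uniformly random $\sigma$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_l\pi_l(\sigma)\ge1/2$.

The priors give $\Gamma(s_l)$ mass $1-o(1)$, so deterministic shifts in $\Gamma(s_l)$ achieve the same bound. Finally, $\|\psi_l\|_2\asymp l^{-1}n_l^{-5/14}$, which exceeds $2n_l^{-3/8}$ for large $l$. ∎

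### 6.4 Proof of Theorem 2(ii)

Fix $\delta\in(0,1)$ and run Step 1 on intervals of dyadic length $h'\asymp\delta h$. Lemma 1 and (6) remain valid for large $n$. All intervals are good, because $m\asymp\delta n^{2\beta/(2\beta+1)}$ and $s=o(m)$. Below, the $o(1)$ terms may depend on $\delta$, but $C$ does not.

*Recovering the clean fit.* Let $P^0$ be the piecewise least squares fit to $y^0=y-\gamma$. Let $P'$ be the fit to $y'$, obtained by truncating $y$ to $[-\log n,\log n]$. Lemma 1 gives
$$\|P^0-\bar f\|_{n,I}\le C_1(\xi_I'+b_I+g_I),\qquad \xi_I'=\xi_I+\|\operatorname{LS}(\epsilon)\|_{n,I},$$
with $E\xi_I'^3\le Cm^{-3/2}$. Put $\tau=2C_1r^\vartheta$, where now $\vartheta=1-1/(4\beta)$. On each interval, let $\tilde P$ be the projection of $P'$ onto the $\|\cdot\|_{n,I}$ ball with center $\bar f$ and radius $\tau$. Nonexpansiveness gives
$$\|\tilde P-P^0\|_{n,I}\le\min(\|P'-P^0\|_{n,I},2\tau)+(C_1\xi_I'-\tau/2)_++C_1b_I+C_1g_I1_{\rm heavy}.$$
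We bound the expected squares of these four terms, summed with weights $|I|$.

- By (3), $\|P'-P^0\|_{n,I}\le\Lambda\operatorname{avg}|y_i'-y_i^0|$. Also $E\sum_i|y_i'-y_i^0|\le C(s\log n+1)$. The first term contributes at most $C\tau(s\log n+1)/n$. This is $o(r^2)$ because $(2-\vartheta)\beta/(2\beta+1)<1/2$.
- The second contributes at most $C\max_Im_I^{-3/2}/\tau=o(r^2)$.
- The third contributes at most $C\delta^{2\beta}r^2$, by (2).
- By (6), the fourth contributes at most $C\eta^2/h'$. This is $o(r^2)$ because $\eta^2=o(1/n)$.

Therefore
$$E\|\tilde P-P^0\|_2^2\le(C\delta^{2\beta}+o(1))r^2.\tag{8}$$

*Linear shrinkage.* The class $\mathcal F$ is a compact ellipsoid in $L_2$. Let $R_n^w$ be its minimax risk in the white noise model $dY=f\,dx+n^{-1/2}dW$. The theorem of Pinsker (1980; see Johnstone, 2019, Chapter 5) provides a self-adjoint operator $K$ with $0\le K\le1$ and
$$\sup_{f\in\mathcal F}\|Kf-f\|_2^2+\operatorname{tr}(K^2)/n=(1+o(1))R_n^w .$$

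We first compare $R_n^w$ with $R_n(0)$. Averaging the white noise observation over the intervals $((i-1)/n,i/n]$ gives independent normal variables with variance one. Their mean vector is within squared distance $\|f'\|_2^2/n\le C/n$ of $(f(x_i))_i$. Their $\chi^2$ divergence from clean regression data is thus at most $C/n$. Applying the Cauchy–Schwarz inequality to the bounded loss of a truncated estimator gives
$$R_n^w\le R_n(0)+C\sqrt{R_n(0)/n}=(1+o(1))R_n(0).$$

By (2) and (3), $\|EP^0-f\|_2\le C\delta^\beta r$. For the equispaced design, $\|Q\|_{n,I}=(1+o(1))\|Q\|_I$ uniformly over polynomials and intervals, and $m_I=(1+o(1))n|I|$. The covariance operator of $P^0$ in $L_2$ is therefore at most $(1+o(1))/n$ times the identity. Hence
$$E\|KP^0-f\|_2^2\le(\|Kf-f\|_2+C\delta^\beta r)^2+(1+o(1))\operatorname{tr}(K^2)/n .$$
Combining this with (8) and $R_n(0)\asymp r^2$, we obtain
$$\sup_{f\in\mathcal F,\,\gamma\in\Gamma(s)}E\|K\tilde P-f\|_2^2\le(1+C\delta^\beta+o(1))R_n(0).$$
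Since $\delta$ is arbitrary and $R_n(s)\ge R_n(0)$, the result follows. ∎
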